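# On the Cube-Root Rate for Irrepresentable Time Varying Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolar and Xing (2011) studied graph recovery for a Gaussian distribution whose covariance entries have two bounded time derivatives, under bounded eigenvalues, bounded covariance row sums and a nodewise irrepresentable condition. For $p$ nodes and degree $d$, their threshold for edge strength is $n^{-1/3}\sqrt{d\log p}$. We determine how far this can be improved when every edge at the time of interest has strength at least $\theta$. With $D\asymp\min(d,\theta^{-2})$, order $D^{1/4}\theta^{-5/2}\log p$ observations suffice, up to a power of $\log D$. For every $\epsilon>0$, order $D^{1/4-\epsilon}\theta^{-5/2}\log p$ are necessary, provided that $D\le\sqrt p$ and that $D$ and the row-sum bound exceed constants depending on $\epsilon$. Thus the factor $\sqrt d$ can be traded for logarithms, but without a degree bound no exponent above $1/3$ holds for all values of the model constants.

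## 1 Introduction

A Gaussian graphical model joins two variables when the corresponding entry of the precision matrix is non-zero. To describe networks that evolve, Zhou et al. (2008) considered independent observations

$$\mathbf x^i\sim\mathcal N(0,\Sigma^{t_i}),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where the entries of the $p\times p$ matrix $\Sigma^t$ are smooth in $t$. The goal is to recover the edge set $E^\tau$ of $\Omega^\tau=(\Sigma^\tau)^{-1}$ at a given time $\tau$.

Kolar and Xing (2011) gave two guarantees under two bounded derivatives. Penalized likelihood detects edges of size $n^{-1/3}\sqrt{\log p}$ under an irrepresentable condition **F** on the Fisher information. Neighborhood selection detects edges of size $n^{-1/3}\sqrt{d\log p}$ under a nodewise condition $\tilde{\mathbf F}$. If all edges have strength at least $\theta$, the second guarantee requires $n\gtrsim(d\log p)^{3/2}\theta^{-3}$.

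Two derivatives ordinarily give the exponent $2/5$, and later work reached it. Wang and Kolar (2014) recover a time-aggregated graph at signal level $n^{-2/5}\sqrt{\log p}$ under a condition of type **F**. Lu et al. (2018) show that $n^{-2/5}$ is the minimax entrywise rate, up to logarithms, when the precision matrix has bounded row sums. Neither result covers $\tilde{\mathbf F}$, but they suggest that the exponent $1/3$ is an artifact of a crude bias bound. So does the i.i.d. theory, where with bounded eigenvalues order $\theta^{-2}\log p$ observations suffice whatever the degree (Wainwright, 2009).

We show that the degree does matter under $\tilde{\mathbf F}$, and we find its exponent. When all edges at time $\tau$ have strength at least $\theta$, the sample complexity is

$$\min(d,\theta^{-2})^{1/4}\,\theta^{-5/2}\log p,$$

up to an arbitrarily small power of $\min(d,\theta^{-2})$. For unrestricted degree this is $\theta^{-3}\log p$, which is the cube-root rate. The lower bound (§2) needs $p$ and the bound on covariance row sums to be large enough. The upper bound (§3) uses many bandwidths and an exhaustive search.

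In §4 we give a polynomial-time procedure that attains the rate when $d\le1/\theta$. We also show that, with unit variances and bounded covariance row sums, **F** implies $\tilde{\mathbf F}$ and permits the exponent $2/5$ for every degree. The two sets of assumptions in Kolar and Xing (2011) therefore have different statistical limits.

### 1.1 Notation

For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_{\infty,\infty}$ is the largest absolute row sum. A prime denotes transposition without conjugation. Vectors indexed by a subset of $V=\{1,\dots,p\}$ are extended by zero.

We drop the superscript $\tau$ from matrices. The neighborhood of $a$ at time $\tau$ is $N_a$. The coefficients of the regression of $X_a$ on the other variables form the vector $\boldsymbol\theta_a$, with entries $\theta_{ab}=-\omega_{ab}/\omega_{aa}$. Constants $c,C$ may change from line to line and never depend on $n,p,d,\theta$ or $\tau$.

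## 2 Lower bound

We work under the assumptions of Theorem 5 in Kolar and Xing (2011).

**Assumption C:** For every $t\in[0,1]$, the eigenvalues of $\Sigma^t$ lie in $[1/\Lambda,\Lambda]$ and $\|\Sigma^t\|_{\infty,\infty}\le M_\infty$. The diagonal entries of $\Sigma^\tau$ equal one.

**Assumption S:** The first and second time derivatives of each entry of $\Sigma^t$ are at most $M_\Sigma$ in absolute value.

**Assumption $\tilde{\mathbf F}$:** At time $\tau$, $\|\Sigma_{N_aN_a}^{-1}\Sigma_{N_ab}\|_1\le1-\gamma$ for all $a$ and all $b\notin N_a\cup\{a\}$.

By the Markov property, the regression in $\tilde{\mathbf F}$ is unchanged if $N_a$ is replaced by the closed neighborhood $N_a\cup\{a\}$.

For $1\le d<p$ and $\theta\in(0,1]$, let $\mathcal G(p,d,\theta)$ consist of the models (1) that satisfy these assumptions, have degree at most $d$ at all times, and have $|\theta_{ab}|\ge\theta$ whenever $b\in N_a$. Since $\boldsymbol\theta_a'\Sigma\boldsymbol\theta_a\le1$, all degrees at time $\tau$ are at most

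$$D\triangleq\min\{d,\lceil\Lambda/\theta^2\rceil\},\qquad\text{and}\qquad\theta\sqrt D\le\sqrt{2\Lambda}.\tag{2}$$

**Theorem 1.** *Fix $\epsilon>0$, $\Lambda>1$, $\gamma\in(0,1)$ and $M_\Sigma>0$. There are positive constants $M_0,D_0,c$, depending only on these, such that the following holds for every $\tau\in[0,1]$. If $M_\infty\ge M_0$, $D_0\le D\le\sqrt p$ and*

$$n\le cD^{1/4-\epsilon}\theta^{-5/2}\log p,$$

*then every estimator has $\mathbb P[\hat E\ne E^\tau]\ge1/2$ for some model in $\mathcal G(p,d,\theta)$.*

The theorem allows the condition number to be arbitrarily close to one and the irrepresentability constant $1-\gamma$ to be arbitrarily close to zero.

The proof creates an edge of strength $\theta$ while moving each covariance entry by only about $\theta/\sqrt D$. Such an edge can appear and disappear very quickly. The difficulty is that the models with and without the edge must both satisfy $\tilde{\mathbf F}$ at every node, have bounded covariance row sums, and contain no weak edges.

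### 2.1 Proof of Theorem 1

We construct the two static models, establish their properties in three propositions, and then introduce time. It suffices to treat $\epsilon\le1/20$ and to obtain the exponent $1/4-4\epsilon$.

Let $\delta>0$ be small, depending only on $\Lambda$ and $\gamma$. Constants in $\mathcal O(\delta)$ are absolute. Fix a power of two $m\ge\delta^{-2/\epsilon}$, and let $U$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric, $U^2=I$, and its entries are $\pm m^{-1/2}$. For an integer $K\ge2$, put

$$\rho=\delta/\sqrt m,\qquad q=m^K.$$

Then $\delta^{-K}\le q^{\epsilon/2}$ and $K\le Cq^{\epsilon/2}$. Constants $C$ may depend on $m$, but not on $K$.

*Core nodes.* Consider the tree of words $x$ of length $|x|\le K$ over $m$ letters. Write $x^-$ for the parent of $x$, and $w\le x$ if $w$ is a prefix of $x$. Let $Q=I-U/(2\sqrt m)$, take independent $\xi_x^+,\xi_x^-\sim\mathcal N(0,Q)$, and set

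$$X_x^\pm=\xi_x^\pm\mp\rho U\xi_{x^-}^\pm,\qquad\text{so that}\qquad \xi^\pm_x=\sum_{w\le x}(\pm\rho U)^{|x|-|w|}X_w^\pm.\tag{3}$$

The parent term is absent at the empty word $\emptyset$. The coordinates of these vectors are the core nodes $(\pm,x,i)$, and we call $i\in\{1,\dots,m\}$ the color. The new edge will join $a=(+,\emptyset,1)$ and $b=(-,\emptyset,1)$.

*Auxiliary nodes.* We build a directed graph whose sources are the core nodes. Each core node $(\pm,x,i)$ is the root of its own $m$-ary tree with nodes $(\pm,x,i;y)$, $|y|\le K-|x|$, where $y=\emptyset$ is the core node itself. For each triple $(x,y,i)\ne(\emptyset,\emptyset,1)$ with $|x|+|y|\le K$, we add a *collider* whose two parents are $(+,x,i;y)$ and $(-,y,i;x)$. Below, parents and descendants of nodes refer to this directed graph, and a node is its own descendant.

Put $\zeta_j=X_j$ for core nodes. For auxiliary nodes take new independent $\zeta_j\sim\mathcal N(0,1)$ and set

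$$X_j=\zeta_j-\rho\sum_{k\text{ parent of }j}\zeta_k,\qquad\text{so that}\qquad\zeta_j=\sum_{k\text{ ancestor of }j}\rho^{\operatorname{dist}(k,j)}X_k.\tag{4}$$

These nodes create edges by moralization (Lauritzen, 1996) without changing the law of the core.

The total number of nodes is $p_0\le CKq\le Cq^{1+\epsilon}$. Their covariance is $\Sigma=GWG'$, where $W$ is the covariance of the $\xi$'s and the auxiliary $\zeta$'s, and $G$ is the composition of the maps (3) and (4). These maps are within $\rho\sqrt m$ and $\rho\sqrt{2(m+1)}$ of the identity in spectral norm. They and $W$ have at most $C$ non-zero entries in each row and column. Hence

$$\|\Sigma-I\|_2=\mathcal O(\delta),\qquad\|GW\|_{\infty,\infty}\le C,\qquad\|\Sigma\|_{\infty,\infty}\le C.\tag{5}$$

**Proposition 2.** *Two nodes are adjacent in the graph $E$ of $\Omega=\Sigma^{-1}$ exactly when either (i) they are core nodes of the same sign and one word is a prefix of the other, or (ii) they have a common auxiliary descendant. Each such entry of $\Omega$ has absolute value at least $\rho^{K+2}$, and in case (ii) it is positive.*

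*Proof.* The quadratic form of $\Omega$ is that of the core precision matrix plus $\sum_{j\text{ auxiliary}}\zeta_j^2$. By (3), the core precision has zero blocks for different signs or incomparable words. For $x\le y$ its block is

$$(\pm\rho U)^{|y|-|x|}\,Q^{-1}\sum_{w\ge y}\rho^{2(|w|-|y|)}.$$

Since $Q^{-1}=(I+U/(2\sqrt m))/(1-1/(4m))$, all entries of $Q^{-1}$ and $UQ^{-1}$ have absolute value at least $1/(2m)\ge\rho^2$. This gives the bound in case (i).

By (4), the auxiliary terms are positive on the pairs in (ii) and zero on other pairs. Distinct core nodes of the same sign have no common descendant, so the two cases are disjoint. If one node descends from the other, its own term contributes at least $\rho^{K+1}$. Otherwise the nodes lie on the two paths into a collider. These paths have total length at most $K+2$, so the collider contributes at least $\rho^{K+2}$. □

In particular, $(+,x,i)$ and $(-,y,i)$ are adjacent whenever $|x|+|y|\le K$, except for the pair $ab$.

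**Proposition 3.** *Let $B$ be a closed neighborhood in $E$ or in $E\cup\{ab\}$, and let $k\notin B$. Then $\|\Sigma_{BB}^{-1}\Sigma_{Bk}\|_1=\mathcal O(\delta)$.*

*Proof.* By Proposition 2, $B$ contains the parents of each of its auxiliary nodes. So $X_B$ and $\zeta_B$ span the same space.

First let $k$ be a core node. By independence, its regression uses only the set $B_0$ of core nodes in $B$ with the same sign as $k$. There are two possibilities.

In the first, $B_0$ consists of all nodes of that sign whose words are comparable with a fixed word. This set of words is closed under prefixes, so conditioning on $X_{B_0}$ is conditioning on the corresponding $\xi$'s. For a word $w$ outside the set, the conditional mean of $X_w^\pm$ is zero or $\mp\rho U\xi^\pm_{w^-}$. By (3), each coordinate has coefficients of $\ell_1$ norm at most $\sqrt m\sum_{l\ge1}\rho^l=\mathcal O(\delta)$.

In the second, $B_0$ has a single color. The non-zero core covariance blocks are $Q$ or $(1+\rho^2)Q$ on the diagonal, $\rho^2Q$ between sibling words, and $\mp\rho UQ$ between $x$ and $x^-$. The absolute covariances between one core node and the other core nodes of a given color therefore sum to at most

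$$1/m+2m\rho^2+2(m+1)\rho/\sqrt m=\mathcal O(\delta).$$

Thus $\|\Sigma_{B_0B_0}-I\|_{\infty,\infty}$ and $\|\Sigma_{B_0k}\|_1$ are $\mathcal O(\delta)$, and the claim follows.

Now let $k$ be auxiliary. By (4), $\mathbb E[X_k\mid X_B]=-\rho\sum_j\mathbb E[\zeta_j\mid X_B]$, with the sum over at most two parents. If $j\in B$, the coefficients of the summand have $\ell_1$ norm at most $1/(1-2\rho)$. If $j\notin B$, the summand is zero for auxiliary $j$ and was bounded above for core $j$. The total is $\mathcal O(\delta)$. □

Define a symmetric matrix $\Delta$, supported on pairs of core nodes of opposite sign, by

$$\Delta_{+-}=F\otimes I_m,\qquad F_{xy}=f(|x|+|y|),\qquad f(l)=(\rho m)^{-l}\,\mathbb 1\{l\le K\}.$$

It is non-negative, it is supported on $E\cup\{ab\}$, and $\Delta_{ab}=1$.

**Proposition 4.** *We have $\|\Sigma\Delta\Sigma\|_\infty\le Cq^{-1/2+\epsilon}$ and $\|\Delta\|_F\le Cq^\epsilon$.*

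*Proof.* Let $P_{xw}=\mathbb 1\{w=x^-\}$. Apart from its transpose, the only non-zero block of $G'\Delta G$ is

$$(I-\rho P'\otimes U)(F\otimes I)(I+\rho P\otimes U)=(F-\rho^2P'FP)\otimes I+\rho(FP-P'F)\otimes U.$$

Put $l=|x|+|y|$. Both $(FP)_{xy}$ and $(P'F)_{xy}$ equal $mf(l+1)$, so the last term vanishes. The $(x,y)$ entry of $F-\rho^2P'FP$ is $f(l)-(\rho m)^2f(l+2)$, which is zero unless $l\in\{K-1,K\}$.

So $G'\Delta G$ has at most $CKq$ non-zero entries, each at most $C\delta^{-K}q^{-1/2}$. Since $\Sigma\Delta\Sigma=GW(G'\Delta G)WG'$, (5) gives the first bound. The second follows from $\|\Delta\|_F\le C\|G'\Delta G\|_F\le C\sqrt K\delta^{-K}$. □

*The second model.* Choose $K$ maximal with $q^{1+4\epsilon}\le c_1D$, for a small constant $c_1$. Large $D_0$ ensures $K\ge2$. Then $p_0\le D$, and (2) gives $\theta\le\sqrt{2\Lambda c_1}\,q^{-1/2-2\epsilon}$. In particular $2\theta\le\rho^{K+2}$.

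Let $\tilde\Omega=\Omega+2\theta\Delta$, which is positive definite by Proposition 4, and let $\tilde\Sigma$ be its inverse. By Proposition 2, its graph is $E\cup\{ab\}$, and all edge entries of $\Omega$ and $\tilde\Omega$ have absolute value at least $2\theta$. The identity

$$H\triangleq\tilde\Sigma-\Sigma=-2\theta\,\Sigma\Delta\Sigma+4\theta^2\,\Sigma\Delta\tilde\Sigma\Delta\Sigma$$

and Proposition 4 give

$$\|H\|_\infty\le C\theta q^{-1/2+\epsilon},\qquad\|H\|_F\le C\theta q^\epsilon.\tag{6}$$

For small $c_1$ we have $\sqrt{p_0}\|H\|_F\le\delta$. Passing from $\Sigma$ to $\tilde\Sigma$ changes each row and each regression vector by $\mathcal O(\|H\|_F)$ in $\ell_2$, hence by $\mathcal O(\delta)$ in $\ell_1$. Proposition 3 and the bounds on $\Sigma$ in (5) therefore hold for $\tilde\Sigma$ too.

Let $R,\tilde R$ be the corresponding correlation matrices. The rescaling factors are $1+\mathcal O(\delta)$. For small $\delta$ and large $M_0$, both matrices satisfy **C** and $\tilde{\mathbf F}$, and their non-zero coefficients $|\theta_{jk}|$ are at least $\theta$. Since

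$$|\tilde R_{jk}-R_{jk}|\le C\{|H_{jk}|+|\sigma_{jk}|(|H_{jj}|+|H_{kk}|)\}$$

and the rows of $\Sigma$ have bounded $\ell_2$ norm, (6) also holds for $\tilde R-R$.

*Introducing time.* Let $\mathbb P_0$ be the constant model with $Z=\lfloor p/p_0\rfloor\ge\lfloor\sqrt p\rfloor$ diagonal blocks $R$, padded with an identity block. In the model $\mathbb P_z$, $1\le z\le Z$, replace block $z$ by

$$R+\varphi\Big(\frac{t-\tau}h\Big)(\tilde R-R),\qquad\varphi(u)=(1-u^2)_+^3,\qquad h=C_1(\theta q^{-1/2+\epsilon})^{1/2}.$$

For large $C_1$, (6) gives **S**. Assumption **C** holds by convexity, and all degrees are below $p_0\le d$. So these $Z$ models lie in $\mathcal G(p,d,\theta)$, and their graphs at time $\tau$ are distinct.

At most $2nh+1$ observations are affected. Therefore

$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le C(2nh+1)\theta^2q^{2\epsilon}\le Cn\theta^{5/2}D^{-1/4+4\epsilon}+C,$$

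where we used $q\ge cD^{1/(1+4\epsilon)}$. By Fano's inequality, the average error probability is at least $1-(\max_z\mathrm{KL}(\mathbb P_z\|\mathbb P_0)+\log2)/\log Z$. This is at least $1/2$ when $n\le cD^{1/4-4\epsilon}\theta^{-5/2}\log p$, with $c$ small and $D_0$ large. □

## 3 Multi-bandwidth neighborhood selection

We begin with an informal calculation. A non-edge $ab$ can be tested through the covariance of the residuals of $X_a$ and $X_b$ given $X_{N_a}$. The coefficients of the first residual have $\ell_1$ norm $\mathcal O(\sqrt D)$, and $\tilde{\mathbf F}$ bounds those of the second by $2$. Requiring $\sqrt Dh^2\lesssim\theta$ and $nh\gtrsim\theta^{-2}\log p$ leads to the rate of Theorem 1.

The residuals are unknown, however, and when $D\asymp\theta^{-2}$ a window holds only about $D\log p$ observations. We correct for their estimation with products of smoothers at different bandwidths, truncated by total level. This kind of truncation goes back to Smolyak (1963) and appears in the higher order estimators of Robins et al. (2008). Testing a candidate neighborhood against competing sets is as in Misra et al. (2020), and our count of candidates follows Wainwright (2009).

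*Smoothers.* Put $\ell=\log(eD)$, $k=\lceil2\Lambda^2\ell\rceil$ and $n'=n/(k+2)$. Split the sample into batches $0,\dots,k+1$ according to $i$ modulo $k+2$.

For $4/n'\le h\le1$, choose an interval in $[0,1]$ of length $h/2$ with endpoint $\tau$. Take $2\lfloor n'h/4\rfloor$ consecutive times of a batch in it and split them into an earlier and a later half. Let $t_-,t_+$ be their mean times and $\hat\Sigma_-,\hat\Sigma_+$ their sample second moment matrices. Define

$$\hat\Sigma(h)=\frac{(t_+-\tau)\hat\Sigma_-+(\tau-t_-)\hat\Sigma_+}{t_+-t_-}.$$

A superscript $(j)$ indicates the batch. For $1\le s\le D$, let

$$h_s=\Big(\frac{\log p}{sn'}\Big)^{1/5},\qquad r_s=\sqrt s\,h_s^2=\sqrt{\frac{\log p}{n'h_s}}=s^{1/10}\Big(\frac{\log p}{n'}\Big)^{2/5}.$$

*The statistic.* Fix a node $a$, disjoint sets $A,T\subset V\setminus\{a\}$ with $|A|\le D$ and $1\le s=|T|\le D$, and a unit vector $u\in\mathbb R^T$. We estimate

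$$\psi=u'\Sigma(e_a-\beta^*),\qquad\beta^*=\Sigma_{AA}^{-1}\Sigma_{Aa}.$$

Using batch $0$, find the vector $v$ of least $\ell_2$ norm such that

$$v-u\in\mathbb R^A,\quad\|v\|_1\le2\sqrt s,\quad\|v\|_2\le\Lambda,\quad\|(\hat\Sigma^{(0)}(h_s)v)_A\|_2\le C_1\sqrt D\,r_s,\tag{7}$$

where $C_1$ is the constant in (10) below. Put $J=\lceil\frac15\log_2(D/s)\rceil$ and form the matrix polynomials

$$M_h(z)=\hat\Sigma(h)+\sum_{l=1}^Jz^l\{\hat\Sigma(2^{-l}h)-\hat\Sigma(2^{1-l}h)\}.$$

Starting from $\beta_0=0$, define

$$\begin{aligned}\beta_j(z)&=\beta_{j-1}(z)+\Lambda^{-1}\big[M^{(j)}_{h_D}(z)(e_a-\beta_{j-1}(z))\big]_A,\qquad j=1,\dots,k,\\ y(z)&=\big[M^{(k+1)}_{h_s}(z)v\big]_A.\end{aligned}\tag{8}$$

Write $g(z)=y(z)'\beta_k(z)=\sum_lg_lz^l$. The statistic is

$$\hat\psi=e_a'\hat\Sigma^{(k+1)}(h_s)v-\sum_{l\le J}g_l.$$

*The estimator.* For each $T$, fix a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^{|T|}$ points. A set $A$ *passes* if, for every $T$ as above and every $u$ in its net, (7) is feasible and $|\hat\psi|\le\theta\sqrt s/(4\Lambda)$. Let $\hat N_a$ be a smallest passing set, or the empty set if none passes. Join $a$ to each member of $\hat N_a$ to obtain $\hat E$.

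**Theorem 5.** *There is a constant $C$, depending only on $\Lambda$ and $M_\Sigma$, such that for every $\tau\in[0,1]$ and*

$$n\ge C\log^{7/2}(eD)\,D^{1/4}\theta^{-5/2}\log p,$$

*the estimator satisfies $\mathbb P[\hat E\ne E^\tau]\le1/p$ for all models in $\mathcal G(p,d,\theta)$.*

Taking $d=p-1$ removes the restriction on the degree.

**Corollary 6.** *Consider $\mathcal G(p,p-1,\theta)$ with $n\ge3$.*

1. *If $\theta\ge C(\log n)^{7/6}(\log p/n)^{1/3}$, the graph can be recovered with probability at least $1-1/p$.*
2. *Let $0<\epsilon\le1/12$, and let $\Lambda,\gamma,M_\Sigma,M_\infty$ be as in Theorem 1. If $p\ge n^2$, $n/\log p$ is large enough and $\theta=(\log p/n)^{1/3+\epsilon}$, every estimator fails with probability at least $1/2$ on some model.*

*Proof.* The first part follows from Theorem 5 and $D\le2\Lambda\theta^{-2}$. In the second, $D=\lceil\Lambda\theta^{-2}\rceil\le2\Lambda n^{5/6}\le\sqrt p$, and Theorem 1 applies because $(1/3+\epsilon)(3-2\epsilon)>1$. □

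### 3.1 Proof of Theorem 5

We use the following deviation bound, proved in the supplementary material.

**Lemma 7.** *For $4/n'\le h\le1$, we have $\|\mathbb E\hat\Sigma(h)-\Sigma\|_\infty\le Ch^2$. For a fixed vector $w$, a fixed orthogonal projection $\Pi$ of rank $j$, and $1\le\kappa\le n'h$, with probability at least $1-Ce^{-\kappa}$,*

$$\|\Pi(\hat\Sigma(h)-\mathbb E\hat\Sigma(h))w\|_2\le C\|w\|_2\sqrt{(j+\kappa)/(n'h)}.$$

The lemma extends to complex vectors by taking real and imaginary parts.

By the sample size condition and (2), for a constant $c_0$ as small as we wish,

$$\ell r_D\le c_0\theta,\qquad\ell\sqrt D\,r_D\le c_0.\tag{9}$$

All bandwidths are at most one. The smallest one used for sets of size $s$ satisfies $n'2^{-J}h_D\ge s\log p/(2Dr_D^2)$. So Lemma 7 applies with $\kappa$ any fixed multiple of $s\log p$. At the bandwidths $h_s$ themselves, it applies with any fixed multiple of $D\log p$.

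*The pilot vector.* By Lemma 7, a net argument and a union bound, there is an event $\mathcal E$ of probability at least $1-1/(2p)$, determined by batch $0$, with the following property. For all $s\le D$, every principal submatrix of $\hat\Sigma^{(0)}(h_s)-\mathbb E\hat\Sigma^{(0)}(h_s)$ of order at most $2D$ has spectral norm at most $C\sqrt Dr_s$.

Add the bias, which is at most $C\sqrt Dh_s^2\|v\|_1$. On $\mathcal E$, every $v$ obeying the first three constraints in (7) then has

$$\|((\hat\Sigma^{(0)}(h_s)-\Sigma)v)_A\|_2\le C_1\sqrt D\,r_s.\tag{10}$$

Thus any solution of (7) satisfies $\|(\Sigma v)_A\|_2\le2C_1\sqrt Dr_s$.

If $A=N_a$, then (7) is feasible on $\mathcal E$. Indeed, $v=u-\Sigma_{AA}^{-1}\Sigma_{AT}u$ has $(\Sigma v)_A=0$. It has $\|v\|_1\le2\|u\|_1\le2\sqrt s$ by $\tilde{\mathbf F}$, and $\|v\|_2\le\Lambda$ because $v'\Sigma v\le u'\Sigma u$.

**Proposition 8.** *Fix $C_2\ge2$ and let $c_0$ be small enough. Fix $a,A,T,u$, and condition on a value of batch $0$ for which $\mathcal E$ holds and (7) is feasible. With probability at least $1-C\ell^4p^{-C_2s}$,*

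$$|\hat\psi-\psi|\le C_3\,\ell\sqrt s\,r_D.$$

*Here $C_3$ may depend on $C_2$, while $C$ does not.*

*Proof.* We take $\kappa=C_2s\log p$ in every use of Lemma 7. Since $\Sigma(e_a-\beta^*)$ vanishes on $A$,

$$\psi=e_a'\Sigma v-(\Sigma v)_A'\beta^*.$$

By Lemma 7, the first term of $\hat\psi$ estimates $e_a'\Sigma v$ with error at most $C\sqrt s\,r_s$. For the second term, let $\bar M=\mathbb EM$, and define $\bar\beta_j,\bar y,\bar g$ by using $\bar M$ in (8).

*Bias.* The $l$th increment of $\bar M_h$ has entries at most $C4^{-l}h^2$. Hence

$$\|\bar M_h(z)-\Sigma\|_\infty\le C\ell h^2\quad(|z|\le4),\qquad\|\bar M_h(1)-\Sigma\|_\infty\le C4^{-J}h^2.\tag{11}$$

As $\ell Dh_D^2\le c_0$, the matrices $\Gamma_j(z)=I-\Lambda^{-1}[\bar M^{(j)}_{h_D}(z)]_{AA}$ have spectral norm at most $\lambda\triangleq1-1/(2\Lambda^2)$ for $|z|\le4$. On this disc, therefore,

$$\|\bar\beta_j(z)\|_2\le C,\qquad\|\bar y(z)\|_2\le C\ell\sqrt D\,r_s.\tag{12}$$

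Cauchy's estimate gives $\sum_{l>J}|\bar g_l|\le C\ell4^{-J}\sqrt Dr_s$.

At $z=1$ we have

$$\bar\beta_j-\beta^*=\Gamma_j(\bar\beta_{j-1}-\beta^*)+\Lambda^{-1}[(\bar M^{(j)}_{h_D}-\Sigma)(e_a-\beta^*)]_A.$$

By (11), $\|\bar\beta_k(1)-\beta^*\|_2\le C\lambda^k+C4^{-J}\le C4^{-J}$, since $\lambda^k\le1/D$ and $4^J\le4D^{2/5}$. Also $\|\bar y(1)-(\Sigma v)_A\|_2\le C4^{-J}\sqrt Dr_s$. Together,

$$\Big|\sum_{l\le J}\bar g_l-(\Sigma v)_A'\beta^*\Big|\le C\ell4^{-J}\sqrt D\,r_s\le C\ell\sqrt s\,r_D,\tag{13}$$

because $4^{-J}\le(s/D)^{2/5}$ and $r_s=(s/D)^{1/10}r_D$.

*Fluctuation.* The polynomial $g-\bar g$ has degree at most $(k+1)J$. Let $\mathcal Z$ consist of $(k+1)J+1$ equally spaced points on the circle $|z|=2^{-1/2}$, and fix $z\in\mathcal Z$.

The coefficient of $\hat\Sigma(2^{-l}h)$ in $M_h(z)$ has modulus at most $2\cdot2^{-l/2}$, which offsets the growth of the noise with $l$. So the deviation bound of Lemma 7 holds for $M_h(z)-\bar M_h(z)$ with an extra factor $C\ell$.

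From (8),

$$\beta_j-\bar\beta_j=\Gamma_j(\beta_{j-1}-\bar\beta_{j-1})+\Lambda^{-1}\nu_j,\qquad\nu_j=[(M^{(j)}_{h_D}-\bar M^{(j)}_{h_D})(e_a-\beta_{j-1})]_A.$$

The vector $w_j'=\bar y'\Gamma_k\cdots\Gamma_{j+1}$ is non-random, and $\|w_j\|_2\le C\lambda^{k-j}\ell\sqrt Dr_s$. Conditioning on the batches before $j$ and applying Lemma 7 gives

$$\begin{aligned}\|\nu_j\|_2&\le C\ell\sqrt D\,r_D(1+\|\beta_{j-1}\|_2),\\|w_j'\nu_j|&\le C\ell\sqrt s\,r_D\|w_j\|_2(1+\|\beta_{j-1}\|_2).\end{aligned}$$

The first bound, (9) and (12) show by induction that $\|\beta_j-\bar\beta_j\|_2\le1$. The second then yields

$$|\bar y'(\beta_k-\bar\beta_k)|=\Lambda^{-1}\Big|\sum_jw_j'\nu_j\Big|\le C(\ell\sqrt Dr_D)\,\ell\sqrt s\,r_s\le C\ell\sqrt s\,r_s.$$

Batch $k+1$ is independent of $\beta_k$, so Lemma 7 also gives $|(y-\bar y)'\beta_k|\le C\ell\sqrt s\,r_s$. Thus $|g-\bar g|\le C\ell\sqrt s\,r_s$ on $\mathcal Z$.

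Discrete Fourier inversion gives $|g_l-\bar g_l|\le C2^{l/2}\ell\sqrt s\,r_s$. Since $2^{J/2}\le\sqrt2(D/s)^{1/10}$, the sum over $l\le J$ is at most $C\ell\sqrt s\,r_D$. With (13), this proves the error bound. Lemma 7 was used at most $C\ell^4$ times, which gives the probability. □

*Conclusion.* We apply Proposition 8 to two families of tests for each node $a$.

The first family consists of all tests of $A=N_a$. There are at most $(5p)^s$ of them with $|T|=s$, and each has $\psi=0$.

The second contains one test for each $A\ne N_a$ with $|A|\le|N_a|$. Take $T=N_a\setminus A$ and $s=|T|\ge1$. Then

$$[\Sigma(e_a-\beta^*)]_T=\operatorname{Cov}(X_T\mid X_A)\,(\boldsymbol\theta_a)_T$$

has $\ell_2$ norm at least $\theta\sqrt s/\Lambda$. So some non-random $u$ in the net has $\psi\ge\theta\sqrt s/(2\Lambda)$. Since $|A\setminus N_a|\le s$, there are at most $p^{2s}$ such sets for each $s$.

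Choose $C_2$ large and then $c_0$ small. By a union bound and (9), with probability at least $1-1/p$, the event $\mathcal E$ holds and every feasible test in the two families has error at most $\theta\sqrt s/(5\Lambda)$. Then $N_a$ passes, and every other set of at most the same size fails. Hence $\hat N_a=N_a$ for all $a$. □

## 4 Greedy selection and the Fisher information condition

For moderate degrees, neither the search nor the logarithmic factor is needed. Compute $\hat\Sigma=\hat\Sigma(h_D)$ from the whole sample, so that $n'=n$. For a node $a$, start from $A=\emptyset$ and repeat the following steps.

1. For each $b\ne a$, compute $\eta_b=\hat\Sigma_{AA}^{-1}\hat\Sigma_{Ab}$ and $\psi_b=(e_b-\eta_b)'\hat\Sigma e_a$.
2. If $\max_b\|\eta_b\|_1>1$, add a maximizer to $A$.
3. Otherwise, if $\max_b|\psi_b|>\theta/(4\Lambda)$, add a maximizer to $A$. If not, return $A$.

Step 3 is orthogonal matching pursuit, and its analysis follows Tropp (2004). Step 2 enlarges $A$ until it is itself irrepresentable, which keeps the smoothing bias of $\psi_b$ small.

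**Proposition 9.** *If $n\ge C(D^{1/4}\theta^{-5/2}+D^{11/4})\log p$, with $C$ depending only on $\Lambda,M_\Sigma,\gamma$, then on $\mathcal G(p,d,\theta)$ the greedy procedure recovers $E^\tau$ with probability at least $1-1/p$.*

The first term dominates when $d\le1/\theta$. By (2), the condition is always implied, up to a constant, by $n\gtrsim(d\log p)^{3/2}\theta^{-3}$.

We next compare $\tilde{\mathbf F}$ with the assumption used for penalized likelihood. Let $\mathcal I=\Sigma\otimes\Sigma$, and let $S$ be the set of ordered pairs with $\omega_{ab}\ne0$.

**Assumption F:** $\|\mathcal I_{S^cS}\mathcal I_{SS}^{-1}\|_{\infty,\infty}\le1-\alpha$ for some $\alpha\in(0,1]$, and $\|\mathcal I_{SS}^{-1}\|_{\infty,\infty}\le M_{\mathcal I}$.

Ravikumar et al. (2008) gave examples in which $\tilde{\mathbf F}$ holds and **F** fails, and left open whether one condition dominates the other. For unit variances it does.

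**Proposition 10.** *If $\Sigma$ has unit diagonal, the first inequality of* **F** *implies $\tilde{\mathbf F}$ with $\gamma=\alpha$. Under* **C** *and* **F**, *we have $\|\Omega\|_{\infty,\infty}\le M_{\mathcal I}M_\infty$. Consequently, for models in $\mathcal G(p,p-1,\theta)$ that satisfy* **F**, *$n\ge C\theta^{-5/2}\log p$ observations suffice for recovery with probability at least $1-1/p$, where $C$ depends on $\Lambda,M_\Sigma,M_\infty,M_{\mathcal I}$.*

Both proofs are in the supplementary material.

## 5 Discussion

For exact recovery under **C**, **S** and $\tilde{\mathbf F}$, the best exponent of the degree in the sample size is $1/4$. The best degree-free exponent in the signal threshold is $1/3$, whereas **F** allows $2/5$. Here "best" refers to exponents valid for all values of the constants in the assumptions. Theorem 1 needs a larger $M_\infty$ as $\epsilon$ decreases, and we have not determined the exponent for a fixed $M_\infty$.

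Our upper bounds assume that no edge at time $\tau$ is weaker than $\theta$, and they use knowledge of $\theta$, $d$ and the constants. Kolar and Xing (2011) also allow weaker edges to be present. Theorem 1 applies to that larger class, but Theorem 5 does not. It also remains open whether the rate of Theorem 5 can be attained in polynomial time when $1/\theta\ll D$.

## Supplementary material

### Proof of Lemma 7

Write $\hat\Sigma(h)=\sum_ic_i\mathbf x^i(\mathbf x^i)'$ and $n_h=n'h$. At most $n_h$ weights are non-zero. Since $t_+-t_-\ge h/8$, we have $|c_i|\le C/n_h$. Moreover $\sum c_i=1$ and $\sum c_i(t_i-\tau)=0$, so the bias bound follows from Taylor's theorem and **S**.

Let $\|w\|_2=1$, $\sigma_i^2=w'\Sigma^{t_i}w$ and $Z_i=w'\mathbf x^i/\sigma_i$. Write $\mathbf x^i=\Sigma^{t_i}wZ_i/\sigma_i+\mathbf y^i$, where $\mathbf y^i$ is Gaussian, is independent of $Z_i$, and has covariance at most $\Lambda I$. Then

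$$\Pi(\hat\Sigma-\mathbb E\hat\Sigma)w=\sum_ic_i\Pi\Sigma^{t_i}w\,(Z_i^2-1)+\sum_ic_i\sigma_iZ_i\,\Pi\mathbf y^i.$$

The first sum lies in a fixed space of dimension $j_0\le\min(j,n_h)$. Bernstein's inequality and a $1/2$-net bound its norm by $C\{\sqrt{(j_0+\kappa)/n_h}+(j_0+\kappa)/n_h\}$. The square root dominates up to a constant, since $j_0+\kappa\le2n_h$.

With probability at least $1-e^{-\kappa}$, the $Z_i^2$ with $c_i\ne0$ sum to at most $Cn_h$. Given such $Z_i$, the second sum is Gaussian on a space of dimension $j$ with covariance at most $(C/n_h)I$. Gaussian concentration completes the proof. □

### Proof of Proposition 9

Put $r=r_D$. The sample size condition gives $r\le c_0\min(\theta,1/D)$ for a small $c_0$. We have $\|\boldsymbol\theta_a\|_2\le C$ and $\|\boldsymbol\theta_a\|_1\le C\sqrt D$. By Lemma 7, with probability at least $1-1/p$,

$$\|\hat\Sigma-\Sigma\|_\infty\le Cr,\qquad|[\hat\Sigma(e_a-\boldsymbol\theta_a)]_b|\le Cr\quad\text{for all }a\ne b.$$

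Fix $a$ and let $N=N_a$. The eigenvalues of $\hat\Sigma_{NN}$ are at least $1/(2\Lambda)$. For a non-neighbor $b$, the vector $\pi_b=\Sigma_{NN}^{-1}\Sigma_{Nb}$ satisfies

$$\|\pi_b\|_1\le1-\gamma,\qquad\|[\hat\Sigma(e_b-\pi_b)]_N\|_\infty\le Cr.\tag{14}$$

Assume inductively that $A\subseteq N$, and put $T=N\setminus A$. Members of $A$ have $\eta_b=e_b$ and $\psi_b=0$. By (14), a non-neighbor has

$$\|\eta_b\|_1\le(1-\gamma)\max_{j\in N}\|\eta_j\|_1+CDr.$$

Since $CDr\le\gamma/2$, step 2 can only add a member of $T$.

In step 3, all $\|\eta_b\|_1\le1$. Hence $\psi_b=(\hat\Sigma w)_b+\mathcal O(r)$, where $w=\boldsymbol\theta_a-\hat\Sigma_{AA}^{-1}(\hat\Sigma\boldsymbol\theta_a)_A$. If $T=\emptyset$, then $w=0$ and the procedure stops.

Otherwise let $\mu=\|(\hat\Sigma w)_T\|_\infty$. The vector $w$ is supported on $N$, agrees with $\boldsymbol\theta_a$ on $T$, and has $(\hat\Sigma w)_A=0$. From $\|w\|_2^2/(2\Lambda)\le w'\hat\Sigma w\le\mu\sqrt{|T|}\|w\|_2$ we get

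$$\mu\ge\frac{\|w\|_2}{2\Lambda\sqrt{|T|}}\ge\frac\theta{2\Lambda}.$$

By (14), a non-neighbor has $|(\hat\Sigma w)_b|\le(1-\gamma)\mu+Cr\sqrt D\|w\|_2\le(1-\gamma+CDr)\mu$. For small $c_0$, the procedure therefore continues and adds a member of $T$. □

### Proof of Proposition 10

Fix $a$. Let $B=N_a\cup\{a\}$ and $\pi_j=\Sigma_{BB}^{-1}\Sigma_{Bj}$, so that $\pi_j=e_j$ for $j\in B$. For $b\notin B$, row $(a,b)$ of $\mathcal I_{S^cS}\mathcal I_{SS}^{-1}$ is a matrix $W$ supported on $S$, with $\|W\|_1\le1-\alpha$ and

$$(\Sigma W\Sigma)_{jk}=\sigma_{aj}\sigma_{bk}\qquad\text{for }(j,k)\in S.$$

Take $j=a$ and $k\in B$, and put $w=W'\Sigma e_a$. Then $\Sigma_{Bb}=(\Sigma w)_B$, so $\pi_b=\sum_jw_j\pi_j$. Since all $|\sigma_{aj}|\le1$, we have $\|w\|_1\le1-\alpha$. Thus $\mu=\max_{b\notin B}\|\pi_b\|_1$ satisfies $\mu\le(1-\alpha)\max(1,\mu)$, which forces $\mu\le1-\alpha$.

The matrix $Y=e_ae_a'\Omega$ is supported on $S$, and $\Sigma Y\Sigma=\Sigma e_ae_a'$. As $\mathcal I_{SS}^{-1}$ is symmetric, its $\ell_1$ operator norm is at most $M_{\mathcal I}$. Therefore

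$$\|\Omega e_a\|_1=\|Y\|_1\le M_{\mathcal I}\|\Sigma e_a\|_1\le M_{\mathcal I}M_\infty\triangleq M.$$

The rest is the argument of Cai et al. (2011). With $n'=n$, Lemma 7 gives $\|\hat\Sigma(h_1)-\Sigma\|_\infty\le r\triangleq C(\log p/n)^{2/5}$ with probability at least $1-1/p$. Let $\hat\omega$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma(h_1)\omega-e_a\|_\infty\le Mr$. The vector $\Omega e_a$ is feasible, so $\|\hat\omega\|_1\le M$ and

$$\|\hat\omega-\Omega e_a\|_\infty\le M\|\Sigma\hat\omega-e_a\|_\infty\le2M^2r<\theta/2.$$

Since $\omega_{aa}\ge1$, every edge has $|\omega_{ab}|\ge\theta$. Thresholding at $\theta/2$ recovers the graph. □
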